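# Rate-optimal confidence bands in a linear model with stratified functional outcomes missing not at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the missing at random assumption can be removed from regression-based inference on a functional mean. The curves are bounded and follow a linear model, and the response probability is bounded below but may depend arbitrarily on the curve. The units fall into finitely many strata, each with a full-rank design. Differences between the error distributions of the strata, measured by a modulus $\omega$, can then identify the mean.

At every interior distribution whose errors are independent of the regressors within strata, every honest simultaneous band has width at least of order $\omega(1/n)$, plus a root-$n$ term due to sampling the covariates. One band, valid in finite samples, attains this order whenever the errors lie in a Hölder ball of exponent $s>1/2$. For two strata and $\omega(\delta)\le5\delta^\theta$, the minimax rate is $n^{-1/2}+n^{-\theta\min(1,\,1/2+s)}$, up to logarithms when $s\le1/2$. In explicit examples with smooth errors that are nondegenerate on every grid, the mean is estimable at the root-$n$ rate under nonignorable missingness, and the error covariance vanishes from the limiting Gaussian process.

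## 1 Introduction

We consider inference on the mean of a functional outcome when entire curves are missing and covariates are recorded for all units. Liu, Ecker, Schelin and de Luna (2024) treat this problem under the missing at random (MAR) assumption. For a linear outcome model with error covariance $\sigma_\epsilon$, their outcome regression estimator has a Gaussian limit with covariance

$$\beta(t)^\top\Sigma_x\beta(t')+\mu_x^\top\Pi^{-1}\mu_x\,\sigma_\epsilon(t,t'),\tag{1}$$

where $\Pi=E(Zxx^\top)$ and $Z$ is the response indicator. They also study a doubly robust estimator, which Testa et al. (2025) extend to flexible nuisance fits, again under ignorability. Liu et al. single out MAR as restrictive and suggest developing intervals that allow departures from it. We ask how narrow such intervals can be if the outcome model is kept and MAR is discarded.

For scalar outcomes, a lower bound on the response probability generally gives only partial identification (Aronow and Lee, 2013). Ma et al. (2026) study optimal interval lengths in related scalar models. A restriction on the conditional mean allows bounds from different strata to be intersected (Manski, 1990), but the intersection typically has positive length. Point identification is usually obtained by restricting the response mechanism, for instance through a shadow variable (Li, Miao and Tchetgen Tchetgen, 2021). Closer to our approach are identification through heteroskedasticity in simultaneous equations (Rigobon, 2003), and the use of the factor structure of several outcomes to confine confounding bias (Zheng et al., 2024). Delaigle and Hall (2012) show, for classification, that an error unavoidable in finite dimensions can vanish for curves.

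The mechanism we use is geometric. Within a stratum, selection can move the regression curves only inside a convex set determined by the error distribution. For nondegenerate vectors these sets are neighbourhoods of zero, so they always overlap. For curves they can meet only at zero, even when every finite-dimensional covariance matrix is nonsingular.

We turn this observation into matching bounds for bounded curves. Theorems 1 and 2 give the optimal width of an honest band, up to constants, at each interior distribution whose errors are independent of the regressors within strata and are Hölder of exponent above $1/2$. The width is governed by the overlap of the convex sets after enlargement by $1/n$. Estimating the sets to the usual accuracy $n^{-1/2}$ would not give this result. The finer scale is what allows both MAR and the second term of (1) to be removed in our examples. Theorem 3 shows that the exponent $1/2$ is a true threshold. To our knowledge, these results are new.

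The upper bound rests on an approximation lemma for random curves. It is related to the approximation of zonoids by zonotopes (Bourgain, Lindenstrauss and Milman, 1989), and to the $O(d/n)$ approximation of a $d$-dimensional mean by a random convex hull (Hayakawa, 2026). Our use of a modulus follows Donoho and Liu (1991) and, for individual distributions, Cai, Low and Xia (2013).

Section 2 gives the method and the results, Section 3 the examples, and Section 4 the limitations. The longer proofs are in the Appendix.

## 2 Theory and method

### 2.1 Model and estimation

We observe $n\ge2$ independent copies of $(x,S,Z,Z\mathcal Y)$. The outcome $\mathcal Y$ takes values in $C[0,1]$, with supremum norm $\|\cdot\|$. The regressor $x\in[-1,1]^p$ has first coordinate 1, mean $\mu_x$ and covariance $\Sigma_x$. The stratum $S\in\{1,\dots,J\}$ may be a function of $x$, such as an age group. The target is $\mu_y=E\mathcal Y$.

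For given $\eta,\kappa>0$, the model $\mathcal P=\mathcal P(\eta,\kappa)$ consists of the distributions satisfying:

- **(A1)** $\|\mathcal Y\|\le1$ and $\mathcal Y=x^\top\beta+\epsilon$, with $\beta\in C[0,1]^p$ and $E(\epsilon\mid x,S)=0$.
- **(A2)** $\Pr(Z=1\mid x,S,\mathcal Y)\ge\eta$.
- **(A3)** $E[1\{S=j\}xx^\top]\succeq\kappa I$ for every $j$.

A band $B$ is *honest* if it covers the whole of $\mu_y$ with probability at least $1-\alpha$ under every $P\in\mathcal P$. Its width $|B|$ is the supremum over $t$ of the length of $B(t)$.

Let $\mathcal V$ be the set of signed measures on $[0,1]$ of total variation at most one. Write $\nu(f)=\int f\,d\nu$, applied coordinatewise to vectors of functions. Define $\rho_j(\nu)=E(|\nu(\epsilon)|\mid S=j)$ and

$$\omega_P(\delta)=\sup\{\|f\|:\ f\in C[0,1],\ \nu(f)\le\rho_j(\nu)+\delta\ \text{ for all }\nu\in\mathcal V\text{ and all }j\}.\tag{2}$$

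This function is nondecreasing, with $\omega_P(\delta)\ge\delta$ and $\omega_P(c\delta)\le c\,\omega_P(\delta)$ for $c\ge1$.

To interpret it, consider the *zonoid* of stratum $j$,

$$\mathcal Z_j=\{E[u(\epsilon)\epsilon\mid S=j]:\ u\text{ measurable},\ |u|\le1\}.$$

This set is convex, and it is weakly compact as a continuous image of the weak-star compact unit ball of $L^\infty$. Its support function is $\rho_j$. By the Hahn–Banach theorem, $f$ satisfies the constraint in (2) exactly when each $\mathcal Z_j$ contains a point within $\delta$ of $f$.

The link with the observed data is the following inequality. With $\Lambda=p/(\eta\kappa)$, every $b\in C[0,1]^p$, $\nu\in\mathcal V$ and $j$ satisfy

$$|\nu(\beta-b)|_1\le\Lambda\,E\big[1\{S=j\}Z\,|\nu(\mathcal Y-x^\top b)|\big].\tag{3}$$

Indeed, put $c=\nu(\beta-b)$ and suppose $c\ne0$. By (A2) and Jensen's inequality, the expectation is at least $\eta E[1\{S=j\}|x^\top c|]$. By (A3), this is at least $\eta\kappa|c|_2^2/|c|_1\ge|c|_1/\Lambda$.

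Split the sample into two halves of size $m=\lfloor n/2\rfloor$. Let $b_j$ be the least squares fit to the observed curves of stratum $j$ in the first half, using a Moore–Penrose inverse if needed. For $h=1,2$, set

$$N_{jh}(\nu)=\frac1m\sum_{i\in\text{half }h}1\{S_i=j\}Z_i\,|\nu(\mathcal Y_i-x_i^\top b_j)|,$$

and define the convex criterion

$$D(b)=\max_j\sup_{\nu\in\mathcal V}\big\{\Lambda^{-1}|\nu(b-b_j)|_1-18N_{j1}(\nu)\big\}.$$

Choose $\hat\beta$ with $D(\hat\beta)\le\inf D+1/n$, and put $\hat\mu=\bar x^\top\hat\beta$. The suprema and approximate optimisers can be taken over countable dense sets, so they are measurable.

The second half calibrates the criterion, in the spirit of Robins and van der Vaart (2006). With $K_j=1+\sum_k\|b_{jk}\|$, let

$$\hat d=\max_j\Big[\sup_{\nu\in\mathcal V}\{2N_{j2}(\nu)-18N_{j1}(\nu)\}+\frac{2K_j\log(2J/\alpha)}m\Big].$$

For the covariate mean, let $\hat\Sigma=(2m)^{-1}\sum_{i\le m}(x_i-x_{m+i})(x_i-x_{m+i})^\top$, $\lambda=32p^2/(\alpha m)$ and

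$$\mathcal M=\{u\in\mathbb R^p:\ n(u-\bar x)^\top(\hat\Sigma+\lambda I)^{-1}(u-\bar x)\le8p/\alpha\}.$$

The band $\hat B(t)$ is the smallest closed interval containing $\{u^\top b(t):u\in\mathcal M,\ D(b)\le\hat d\}$. An empty band has width zero. The construction uses neither $\omega_P$ nor any smoothness parameter.

### 2.2 Main results

For $0<s\le1$, write $\|f\|_s=\|f\|+\sup_{t\ne t'}|f(t)-f(t')|/|t-t'|^s$, and set

$$\delta_n=\begin{cases}n^{-1},&s>1/2,\\ n^{-1/2-s}\log^7(en),&s\le1/2.\end{cases}$$

Since (2) responds to constant factors only by constant factors, it suffices to estimate each $\rho_j$ up to a multiple. The additive error is then much smaller than $n^{-1/2}$.

**Lemma 1.** *Let $W_1,\dots,W_m$ be independent copies of a random function $W$ with $\|W\|_s\le1$. Put $N(\nu)=E|\nu(W)|$ and $\hat N(\nu)=m^{-1}\sum_i|\nu(W_i)|$. Then*

$$E\sup_{\nu\in\mathcal V}\max\{\hat N(\nu)-3N(\nu),\ N(\nu)-3\hat N(\nu)\}\le C_s\delta_m.$$

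*Proof.* See Appendix A. ∎

Call $P$ *interior* if $P\in\mathcal P(2\eta,2\kappa)$, $\|\mathcal Y\|\le1/2$ and $\Pr(Z=1\mid x,S,\mathcal Y)\le1-\eta$. Let $v_P=\sup_t\{\beta(t)^\top\Sigma_x\beta(t)\}^{1/2}$.

**Theorem 1.** *Let $P$ be interior, with $\epsilon$ independent of $x$ given $S$.*

*(i) All members of $\mathcal P$ with the same observed-data distribution as $P$ have the same mean if and only if $\omega_P(0)=0$.*

*(ii) Let $\alpha<1/3$. There is $c=c(\alpha,\eta,\kappa,p)>0$ such that, for every $n$ and every honest band $B$,*

$$P\Big(|B|\ge c\{\omega_P(1/n)+v_P/\sqrt n\}\Big)\ge1-3\alpha.$$

*Proof.* We reweight the curves without changing the observed data, and then restore linearity with a perturbation of mass $\alpha/n$. See Appendix B.1. ∎

**Theorem 2.** *The band $\hat B$ is honest for every $n\ge2$. For each $s\in(0,1]$, $L<\infty$ and $\zeta>0$, there are $C$ and $n_0$, depending only on $(s,L,\zeta,\alpha,\eta,\kappa,p,J)$, with the following property. If $n\ge n_0$ and $P\in\mathcal P$ has $\|\epsilon\|_s\le L$ almost surely, then with probability at least $1-\zeta$,*

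$$|\hat B|\le C\{\omega_P(\delta_n)+v_P/\sqrt n\},\qquad\|\hat\mu-\bar x^\top\beta\|\le C\omega_P(\delta_n).$$

*If in addition $\sqrt n\,\omega_P(\delta_n)\to0$, then in $C[0,1]$,*

$$\sqrt n(\hat\mu-\mu_y)\xrightarrow{d}\mathcal{GP}\big(0,\ \beta(t)^\top\Sigma_x\beta(t')\big).\tag{4}$$

*Proof.* Coverage follows from (3) and a scalar tail bound, and the width follows from Lemma 1. See Appendix B.2. ∎

For $s>1/2$, the two theorems match at every distribution to which both apply. Even a band designed for that one distribution can improve on $\hat B$ only by a constant factor. The range $s>1/2$ includes continuously differentiable errors with bounded derivatives.

The next result shows that the change in $\delta_n$ at $s=1/2$ is unavoidable. Take $J=2$, $p\ge2$ and $\eta,\kappa\le1/4$. For $s,\theta\in(0,1]$, let

$$\mathcal C(s,\theta)=\{P\in\mathcal P:\ \|\epsilon\|_s\le1\text{ a.s.},\ \ \omega_P(\delta)\le5\delta^\theta\text{ for }0<\delta\le1\}.$$

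**Theorem 3.** *Uniformly over $\mathcal C(s,\theta)$, $\|\hat\mu-\mu_y\|=O_P(n^{-1/2}+\delta_n^\theta)$. Conversely, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\mu$,*

$$\sup_{P\in\mathcal C(s,\theta)}P\Big(\|\tilde\mu-\mu_y\|\ge c\Big\{n^{-1/2}+n^{-\theta}+\frac{n^{-\theta(1/2+s)}}{\log^3n}\Big\}\Big)\ge\frac14.$$

*With the term $n^{-1/2}$ omitted, the lower bound also holds over the subclass with $v_P=0$.*

*Proof.* The upper bound follows from Theorem 2. The lower bound is proved in Appendix C. ∎

Thus for $s>1/2$, root-$n$ estimation over the class is possible exactly when $\theta\ge1/2$. For $s\le1/2$, it is possible if $\theta>1/(1+2s)$ and impossible if $\theta<1/(1+2s)$. Taking $\theta=1$ shows that $\delta_n$ in Theorem 2 can be improved by at most a logarithmic factor.

### 2.3 Feasible estimation on a grid

Suppose the curves are recorded without noise at $T+1$ equidistant points and interpolated linearly. The resulting distribution still belongs to $\mathcal P$. If $\|\epsilon\|_s\le L$, the interpolated errors have Hölder norm at most $3L$ and are within $LT^{-s}$ of the original ones. Their modulus is therefore at most $\omega_P(\delta+LT^{-s})$. Hence the coverage and the two bounds of Theorem 2 hold at the grid points, with $\delta_n+T^{-s}$ in place of $\delta_n$.

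In general the grid must grow. On a fixed grid with nonsingular error covariance matrices, each zonoid is a neighbourhood of zero. Under the conditions of Theorem 1, its proof then shows that the mean is not identified from the grid data.

## 3 Examples

Let $J=2$. In parts (a)–(c) below, $G$ is a centred process independent of $(x,S)$. The error is $G$ in stratum 1 and $\varrho G$ in stratum 2, where $\varrho$ is a deterministic function. The analyst knows neither $\varrho$ nor this structure.

**Proposition 1.** *The following hold, with $0<\delta\le1$.*

*(a) If $\varrho\equiv1$ and $G$ is not almost surely zero, then $\omega_P(0)>0$.*

*(b) Suppose $G$ extends to an entire function, bounded on each disc by a nonrandom constant. Suppose $\varrho$ is continuously differentiable and equals 1 on some interval, but not everywhere. Then $\omega_P(\delta)\le C_\theta\delta^\theta$ for every $\theta<1$.*

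*(c) Suppose $G$ is 1-periodic, with derivatives up to order $r$ bounded by a nonrandom constant. Let $\varrho(t)=1+c\sum_{k\ge1}2^{-k\gamma}\cos(2\pi2^kt)$, where $c\ne0$ and $1<\gamma<r$. Then $\omega_P(\delta)\le C\delta^{1-\gamma/r}$.*

*(d) Among pairs of centred error distributions on $\{\|f\|_s\le1\}$, with the topology of weak convergence in $C[0,1]$, those with $\omega_P(\delta)\to0$ as $\delta\to0$ form a dense $G_\delta$ set.*

*Proof.* (a) The function $E[\operatorname{sign}\{G(t)\}G]$ lies in both zonoids and has value $E|G(t)|$ at $t$.

In (b) and (c), an admissible $f$ in (2) is within $\delta$ of $g_1$ and of $\varrho g_2$, where $g_1,g_2$ lie in the zonoid of $G$. These functions inherit the bounds on $G$, and $\|g_1-\varrho g_2\|\le2\delta$. It suffices to bound $\|g_2\|$.

(b) Let $g$ be $g_2$ or $g_1-g_2$, and let $I\subset[0,1]$ be an interval. For any $R>1$, the Taylor polynomial of degree $k$ approximates $g$ on $[0,1]$ within $C_RR^{-k}$. By the Remez inequality, a polynomial of degree $k$ has norm at most $A^k$ times its maximum on $I$, with $A=A(I)$. Hence

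$$\|g\|\le C_RA^k\big(\sup_I|g|+R^{-k}\big).$$

Taking $R$ large and optimising over $k$ gives $\|g\|\le C_\theta(\sup_I|g|)^\theta$ for any $\theta<1$. On an interval where $\varrho=1$, this yields $\|g_1-g_2\|\le C\delta^\theta$, and therefore $\|(\varrho-1)g_2\|\le C\delta^\theta$. On an interval where $|\varrho-1|$ is bounded below, it then yields $\|g_2\|\le C\delta^{\theta^2}$.

(c) Let $M=2^k\ge8$. By Jackson's theorem, $g_1$ and $g_2$ are within $CM^{-r}$ of trigonometric polynomials $q_1$ and $q_2$ of degree at most $M/8$. Take a modulated de la Vallée Poussin kernel, with $L^1$ norm at most 3, whose Fourier coefficients are 1 on $[7M/8,9M/8]$ and 0 outside $(3M/4,5M/4)$. Its convolution with $\varrho q_2-q_1$ equals $(c/2)M^{-\gamma}e^{2\pi iMt}q_2(t)$. Thus $\|g_2\|\le CM^\gamma(\delta+M^{-r})$. Choose $M\asymp\delta^{-1/r}$.

(d) The Hölder ball is compact and contains the zonoids, and each $\rho_j(\nu)$ is weakly continuous in the distribution. It follows that $\omega_P(\delta)\downarrow\omega_P(0)$ and that the sets $\{\omega_P(0)\ge1/k\}$ are closed.

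Finitely supported centred distributions are dense, by conditioning on fine partitions. Take two of them, with supports spanning $V_1$ and $V_2$. Choose an injective linear map $A$ from $V_2$ into a space meeting $V_1+V_2$ only at zero, scaled so that it sends the second support into the ball. Apply $(1-h)I+hA$ to the second distribution. For small $h>0$, this is a small perturbation after which the two spans meet only at zero. ∎

Part (a) is the common-error setting underlying (1). There, by Theorem 1, MAR cannot simply be deleted. Part (b) shows that an arbitrarily small smooth change in the standard deviation of one stratum can reverse this conclusion.

For a concrete case, let $G(t)=\tfrac18\cos(Ut+V)$, with $U$ and $V$ independent and uniform on $[0,1]$ and $[0,2\pi]$. Its covariance is proportional to $\sin(t-t')/(t-t')$, which is nonsingular on every grid. Take any positive $\varrho$ as in (b), and any model in $\mathcal P$ with these errors. Then (4) holds for every response mechanism satisfying (A2). The limiting covariance is smaller than (1), and also smaller than that of the sample mean with no curves missing.

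Analyticity is not needed: part (c) gives (4) whenever $r>2\gamma$.

## 4 Discussion

Under the conditions of Theorems 1 and 2 with $s>1/2$, the cost of discarding MAR is $\omega_P(1/n)$. This cost ranges from a constant, when the strata have a common error distribution, to a quantity negligible relative to $n^{-1/2}$.

The improvement relies on the outcome model and cannot be combined with double robustness in the usual sense. In the concrete example above, let

$$\Pr(Z=1\mid x,S,\mathcal Y)=\tfrac12+\tfrac18\epsilon(0).$$

The same observed data arise from a MAR distribution with constant, hence logistic, response probability. That distribution has mean $\mu_y+E[\epsilon(0)\epsilon]/4\ne\mu_y$. No estimator is consistent under both.

Our constants are conservative, and we have not studied numerical performance. The results do not cover unbounded curves, including Gaussian ones, and we have not examined measurement noise. If the error distribution varies with $x$ inside a stratum, Theorem 2 still holds, but we do not claim optimality. The logarithmic gap for $s\le1/2$ remains open.

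## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100.

Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* 162.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2021). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

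Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Liu, X., Ecker, K., Schelin, L. and de Luna, X. (2024). Doubly robust estimation with functional outcomes missing at random. arXiv:2411.17224.

Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* 85.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Testa, L., Boschi, T., Chiaromonte, F., Kennedy, E. H. and Reimherr, M. (2025). Doubly-robust functional average treatment effect estimation. arXiv:2501.06024.

Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.

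Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2024). Sensitivity to unobserved confounding in studies with factor-structured outcomes. *J. Amer. Statist. Assoc.* 119.

# Appendix

## A Proof of Lemma 1

Constants in this section depend only on $s$.

**Step 1: symmetrisation.** We use an offset process, as in Liang, Rakhlin and Sridharan (2015). Let $\hat N'$ be computed from an independent sample. By Jensen's inequality, both $E\sup(\hat N-3N)$ and $E\sup(N-3\hat N)$ are at most $E\sup(\hat N-3\hat N')$. Now

$$\hat N-3\hat N'=2(\hat N-\hat N')-(\hat N+\hat N').$$

Exchanging paired observations according to independent random signs $\sigma_i$ bounds the last expectation by $2m^{-1}ER$, where

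$$R=\sup_{\nu\in\mathcal V}\sum_{i=1}^m(2\sigma_i-1)|\nu(W_i)|.$$

All these suprema are nonnegative, since $0\in\mathcal V$. It therefore suffices to prove $ER\le Cm\delta_m$ conditionally on $W_i=y_i$.

For $a\ge1$, define

$$T_a=\Big\{(|\nu(y_i)|)_{i\le m}:\ \nu\in\mathcal V,\ \sum_i|\nu(y_i)|\le a\Big\}.$$

Let $H_a(u)$ be the logarithm of its covering number in the maximum norm at radius $u\in(0,1]$. Put $q=2/(1+2s)$.

**Step 2: covering $M$ coordinates.** We claim that for any $M\ge1$ of the curves, the vectors $(\nu(y_i))_i$ have a $u$-cover of logarithmic size at most

$$Cu^{-q}\log^5(eM/u).\tag{5}$$

Expand $y=\sum_{l\ge0}\sum_kc_{lk}(y)\chi_{lk}$ in the Faber–Schauder basis, with $t$ and $1-t$ at level zero. Level $l$ has at most $2^{l+1}$ terms, $\sum_k|\chi_{lk}|\le1$, and $|c_{lk}(y)|\le2^{-ls}$. For a suitable $\ell\le C\log(e/u)$, the levels $l\ge\ell$ contribute at most $u/2$.

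At each remaining level, $(\nu(\chi_{lk}))_k$ lies in the $\ell_1$ unit ball. We approximate its contribution within $u'=u/(2\ell)$ in one of two ways.

If $2^l\le u^{-q}$, use a $u'$-net of that ball, of logarithmic size at most $2^{l+1}\log(3/u')$.

Otherwise use Maurey's sampling argument, as in Zhang (2002). A point of the ball is the mean of a random vector equal to zero or to a signed coordinate vector. By Hoeffding's inequality and a union bound, some average of

$$k_l=\lceil2\cdot4^{-ls}(u')^{-2}\log(4M)\rceil$$

such vectors is accurate within $u'$ on all $M$ curves. The logarithm of the number of these averages is at most $C\ell k_l$. Also $4^{-ls}u^{-2}\le u^{-q}$ in this case. Summing over the levels proves (5).

**Step 3: for $s>1/2$, few coordinates matter.** Call $i$ active if some member of $T_a$ has $i$th coordinate above $u$, and let $M$ be the number of active indices. For each active $i$, choose $\nu_i\in\mathcal V$ with $\nu_i(y_i)>u$ and $\sum_{i'}|\nu_i(y_{i'})|\le a$. The $M\times M$ matrix $A=(\nu_i(y_{i'}))$ satisfies

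$$\operatorname{tr}A\ge uM,\qquad\|A\|_F^2\le aM.$$

Replace each curve by a step function on $k$ equal intervals. This gives a matrix $A_k$ of rank at most $k$ whose entries are within $k^{-s}$ of those of $A$. The rank–trace inequality $\operatorname{tr}A_k\le\sqrt k\|A_k\|_F$, used similarly by Alon (2009), yields

$$uM\le\sqrt{kaM}+2Mk^{1/2-s}.$$

With $k=\lceil(4/u)^{2/(2s-1)}\rceil$, we obtain $M\le4ka/u^2$. Inactive coordinates can be approximated by zero. Hence (5) gives

$$H_a(u)\le Cu^{-q}\log^5(ea/u),\tag{6}$$

with no dependence on $m$.

**Step 4: chaining and peeling.** We use Dudley's bound in the following form, which follows from its tail version (Vershynin, 2018, Section 8.1). If $0\in T\subset\mathbb R^m$ has diameter at most $d$ and Euclidean covering numbers $\mathcal N(\varepsilon)$, then for $0\le\varepsilon_0\le d$,

$$\Big\|\sup_{t\in T}\langle\sigma,t\rangle\Big\|_{L^4}\le C\Big\{\varepsilon_0\sqrt m+\int_{\varepsilon_0}^d\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon\Big\}.$$

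Two points of $T_a$ within $2u$ in the maximum norm are within $2\sqrt{au}$ in the Euclidean norm. Thus $X_a=\sup_{t\in T_a}\langle\sigma,t\rangle$ satisfies

$$\|X_a\|_{L^4}\le C\sqrt a\Big\{\sqrt{mu_0}+\int_{u_0}^1\sqrt{\{1+H_a(u)\}/u}\,du\Big\}.$$

If $s>1/2$, then $q<1$, and we use (6) with $u_0=0$. If $s\le1/2$, we use (5) with $M=m$ and $u_0=m^{-1/q}$. This gives $\|X_a\|_{L^4}^2\le aQ_a$, where

$$Q_a=\begin{cases}C\log^5(ea),&s>1/2,\\ Cm^{1/2-s}\log^7(em),&s\le1/2.\end{cases}$$

Split the supremum defining $R$ according to the dyadic size of $\sum_i|\nu(y_i)|$. Since $(z-c)_+\le z^4/c^3$ for $z\ge0$ and $c>0$, every $a_0\ge1$ satisfies

$$ER\le a_0+\sum_{a=2a_0,4a_0,\dots}E(2X_a-a/2)_+\le a_0+C\sum_{a=2a_0,4a_0,\dots}\frac{Q_a^2}a.$$

Taking $a_0=m\delta_m$ gives $ER\le Cm\delta_m$ in both cases. ∎

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Let $f$ be admissible in (2) at level $\delta$. Choose $|u_j|\le1$ such that

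$$r_j=f-E[u_j(\epsilon)\epsilon\mid S=j]$$

has norm at most $\delta$. Put $\gamma=\alpha\eta/2$ and

$$w=1+\gamma\{u_S(\epsilon)-E(u_S(\epsilon)\mid S)\}\in[1-\eta,1+\eta].$$

Conditional independence gives $E(w\mid x,S)=1$. Define $P'$ by multiplying the conditional distribution of $\mathcal Y$ by $w$ and dividing the response probability by $w$. Because $P$ is interior, the new response probability lies in $[\eta,1]$. The observed-data distribution is unchanged. The new conditional mean is

$$m'(x,S)=x^\top\beta+\gamma(f-r_S),\qquad\|m'(x,S)\|\le1/2.$$

(i) If $\omega_P(0)>0$, take $\delta=0$ and $f\ne0$. Since $x$ contains an intercept, $P'\in\mathcal P$, and its mean is $\mu_y+\gamma f$.

Conversely, suppose a member of $\mathcal P$ with coefficient $\beta'$ has the same observed-data distribution as $P$. Apply (3) to that member, with $b=\beta$. This gives $|\nu(\beta'-\beta)|_1\le\Lambda\rho_j(\nu)$ for all $\nu$ and $j$. Hence $\|\beta'_k-\beta_k\|\le\Lambda\omega_P(0)$ for every $k$.

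(ii) Take $\delta=1/n$ and $\|f\|\ge\omega_P(1/n)/2$. Modify $P'$ as follows: with probability $\alpha/n$, replace $\mathcal Y$ by

$$m'(x,S)+(\gamma n/\alpha)r_S$$

and set $Z=1$. This curve has norm at most one, and the conditional mean becomes $x^\top\beta+\gamma f$. The modified distribution therefore belongs to $\mathcal P$ and has mean $\mu_y+\gamma f$. Its observed sample is within $\alpha$ of that of $P$ in total variation.

If $v_P>0$, we construct a second alternative. Choose $t$ attaining $v_P$, and let $h=(x-\mu_x)^\top\beta(t)/v_P$. This is a linear function of $x$ with mean zero and variance one, so (A3) gives $|h|\le\sqrt{p/\kappa}$. Multiply the distribution of $(x,S)$ by $1+\alpha\sqrt{\kappa/(pn)}\,h$, keeping the conditional distributions. The result belongs to $\mathcal P$, and its mean at $t$ moves by $\alpha v_P\sqrt{\kappa/(pn)}$. The chi-squared divergence between the samples is at most $e^{\alpha^2}-1$, so their total variation distance is at most $\alpha$.

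For either alternative, an honest band contains both its mean and $\mu_y$ with $P$-probability at least $1-3\alpha$. Choose the alternative with the larger displacement. ∎

### B.2 Proof of Theorem 2

**Coverage.** Condition on the first half, and let $N_j(\nu)$ be the conditional mean of $N_{j2}(\nu)$. Fix $\iota>0$. For each $j$, choose $\nu_j$ that comes within $\iota$ of the $j$th supremum in $D(\beta)$. This choice depends only on the first half and on $P$.

A variable $X\in[0,K]$ satisfies $Ee^{-X/K}\le\exp\{-EX/(2K)\}$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$,

$$N_j(\nu_j)\le2N_{j2}(\nu_j)+2K_j\log(2J/\alpha)/m\quad\text{for all }j.$$

By (3), $\Lambda^{-1}|\nu_j(\beta-b_j)|_1\le N_j(\nu_j)$, so $D(\beta)\le\hat d+\iota$ on this event. Letting $\iota\downarrow0$ gives $P\{D(\beta)\le\hat d\}\ge1-\alpha/2$.

Next put $A=\Sigma_x+\lambda I$. The vector $d=(x_1-x_{m+1})/\sqrt2$ satisfies $d^\top A^{-1}d\le2p/\lambda$ and $E(d^\top A^{-1}d)\le p$. Hence

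$$E\|A^{-1/2}(\hat\Sigma-\Sigma_x)A^{-1/2}\|_F^2\le\frac{2p^2}{\lambda m}=\frac\alpha{16}.$$

It follows that $\hat\Sigma+\lambda I\succeq A/2$ except with probability $\alpha/4$. Also $n(\bar x-\mu_x)^\top A^{-1}(\bar x-\mu_x)\le4p/\alpha$ except with probability $\alpha/4$. Thus $\mu_x\in\mathcal M$ with probability at least $1-\alpha/2$. Since $\mu_y=\mu_x^\top\beta$, the band is honest.

**Width.** Encode $(\epsilon,x)$ as one function: rescale $\epsilon$ to $[0,1/2]$, assign the coordinates of $x$ to $p$ equidistant points of $(1/2,1]$, and interpolate linearly. Multiply this function by $1\{S=j\}Z$. The result has Hölder norm at most $C$.

Lemma 1 now provides a random $\xi\ge0$, with $E\xi\le C\delta_n$, that has the following property. For both halves and all $j$, $\nu\in\mathcal V$ and $c\in\mathbb R^p$, each of the empirical and population means of

$$1\{S=j\}Z\,|\nu(\epsilon)+x^\top c|$$

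is at most three times the other plus $(1+|c|_1)\xi$.

The normalised Gram matrices defining the $b_j$ have expectations at least $\eta\kappa I$. With probability at least $1-C/n$, they are all at least $\eta\kappa I/2$. We work on this event. Then $K_j\le C$, and (3) with $b=0$ gives $|\nu(\beta)|_1\le\Lambda$. The normal equations and the comparison above with $c=0$ give

$$|\nu(b_j-\beta)|_1+N_{j1}(\nu)\le\frac Cm\sum_{i\le m}1\{S_i=j\}Z_i|\nu(\epsilon_i)|\le C\{\rho_j(\nu)+\xi\}.\tag{7}$$

The comparison with $c=\nu(\beta-b_j)$ gives $N_{j2}\le3N_j+C\xi$ and $N_j\le3N_{j1}+C\xi$. Together with (3), these imply

$$\hat d\le C(\xi+1/n),\qquad D(\hat\beta)\le D(\beta)+1/n\le C(\xi+1/n).\tag{8}$$

For any $b$, the definition of $D$ and (7) yield

$$|\nu(b-\beta)|_1\le C\{\rho_j(\nu)+\xi+D(b)\}\quad\text{for all }\nu\text{ and }j.$$

By (2), each coordinate of $b-\beta$ has norm at most $C\omega_P\{\xi+D(b)\}$. By (8) and Markov's inequality, with probability at least $1-\zeta/2$ for large $n$, this is at most $C\omega_P(\delta_n)$ for $\hat\beta$ and for all $b$ with $D(b)\le\hat d$. This proves the bound on $\hat\mu$.

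Finally, $\hat\Sigma\preceq\operatorname{tr}(A^{-1}\hat\Sigma)A$, and this trace has mean at most $p$. With probability at least $1-\zeta/2$, every $u\in\mathcal M$ therefore satisfies

$$\|(u-\bar x)^\top\beta\|\le C(v_P/\sqrt n+1/n).$$

The set $\mathcal M$ is bounded by a constant, and $1/n\le\omega_P(\delta_n)$. The width bound follows from

$$u^\top b-\bar x^\top\beta=u^\top(b-\beta)+(u-\bar x)^\top\beta.$$

Statement (4) follows from the central limit theorem for $\bar x$. ∎

## C Proof of the lower bound in Theorem 3

For each of the three terms, we construct two mixtures of members of $\mathcal C(s,\theta)$. The mean is constant within each mixture, and the observed samples are within $1/2$ in total variation. Any estimator then errs by at least half the distance between the two means, with probability at least $1/4$, under some member.

Let $S$ be uniform on $\{1,2\}$. Let the non-intercept coordinates of $x$ be independent random signs, independent of $S$.

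**The term $n^{-1/2}$.** Take $Z=1$ and let $\mathcal Y$ be constant in $t$ and equal to the second coordinate of $x$. Then $\epsilon=0$ and $\omega_P(\delta)=\delta$. Give that coordinate mean $0$ or $1/(2\sqrt n)$.

**A common construction.** For the other two terms, $(S,Z,\mathcal Y)$ is independent of $x$, so $v_P=0$. Let $\phi_0$ be the tent function of height one on $[0,1/2]$.

In stratum 1, put $\mathcal Y=az\phi_0$, where $z=\pm1$ has mean $\bar z$ with $|\bar z|\le1/3$. The curve is observed with probability $1/\{3(1+\bar zz)\}\ge1/4$. Each sign is then observed with probability $1/6$, whatever the value of $\bar z$.

Stratum 2 will also have mean $a\bar z\phi_0$. Its errors will satisfy

$$\epsilon(1/4)=(a/h)\,\nu_0(\epsilon)\tag{9}$$

for some $h\in(0,1]$ and some $\nu_0\in\mathcal V$ supported on $[1/2,1]$. We set $a=c_0h^\theta$. Here $c_0$ is a small absolute constant, which ensures $\|\mathcal Y\|\le1$ and $\|\epsilon\|_s\le1$ in both constructions below.

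These properties imply membership of $\mathcal C(s,\theta)$. An admissible $f$ in (2) is within $\delta$ of some $c\phi_0$ with $|c|\le2a$. It is also within $\delta$ of a member of $\mathcal Z_2$, which satisfies (9). Since $\nu_0(\phi_0)=0$, we get $|c|\le2\delta+2a\delta/h$. Thus for $\delta\le1$,

$$\|f\|\le3\delta+2a\min(1,\delta/h)\le5\delta^\theta.$$

**The term $n^{-\theta}$.** Let $\bar z=\pm1/3$ and $\tau=1/(2n)$. Let $\phi_1$ and $\phi_2$ be tents of height $c_0$ on the two halves of $[1/2,1]$, with peaks at $t_1$ and $t_2$.

In stratum 2, with probability $1/(1+\tau)$, draw $z$ and the response indicator as in stratum 1, and set

$$\mathcal Y=az\phi_0+\tau(z\phi_1+\phi_2).$$

Otherwise set $\mathcal Y=a\bar z\phi_0-(\bar z\phi_1+\phi_2)$ and $Z=1$.

The mean is $a\bar z\phi_0$, and in both cases

$$\epsilon(t_1)-\bar z\,\epsilon(t_2)=(c_0\tau/a)\,\epsilon(1/4).$$

So (9) holds with $h=c_0\tau/2$. The observed samples for the two values of $\bar z$ can be coupled to agree unless the rare case occurs, which has probability at most $n\tau=1/2$. The means differ by $2a/3\asymp n^{-\theta}$.

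**The term $n^{-\theta(1/2+s)}/\log^3n$.** We hide the sign of the mean in products of random permutations. A similar device appears in streaming lower bounds for counting cycles (Verbin and Yu, 2011).

*The graph.* Let $r=\lceil\log n\rceil$. A *ring* has vertices $(l,i)$, with layer $l$ taken modulo $2r+2$ and $i\in\{1,2\}$. One edge leads from $(l,i)$ to $(l+1,\pi_l(i))$, where $\pi_l$ is a permutation of $\{1,2\}$. Both $\pi_0$ and $\pi_{r+1}$ are the identity.

The blocks $(\pi_1,\dots,\pi_r)$ and $(\pi_{r+2},\dots,\pi_{2r+1})$ are independent and uniform subject to their products. Under the first hypothesis, the products are the identity and the transposition, respectively. Under the second, they are reversed. In either case the edges form a single cycle. We take $n$ independent rings under the same hypothesis.

*Weights and marks.* Give the edges leaving $(0,1)$ and $(0,2)$ gains $g=2$ and $g=1/2$, and give all other edges gain 1. Define vertex weights by $w(0,1)=1$ and $w(\text{head})=g\,w(\text{tail})$. Each layer then has one vertex of weight 1 and one of weight 2.

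Give the edges leaving $(r+1,1)$ and $(r+1,2)$ marks $z=1$ and $z=-1$, and give all other edges mark 0.

Let $M\asymp n\log n$ be the smallest power of two that is at least the total number of vertices. Identify the vertices with distinct coordinate vectors $\mathbf e$ of $\mathbb R^M$, and attach to each edge the vector

$$c=g\,\mathbf e_{\text{head}}-\mathbf e_{\text{tail}}.$$

Draw an edge with probability proportional to $w(\text{tail})$. Telescoping around the cycles gives $Ec=0$. The mark has mean $\bar z=1/(6r+6)$ under the first hypothesis and $\bar z=-1/(6r+6)$ under the second.

*The curves.* Let $H$ be an $M\times M$ Hadamard matrix. Let $\phi_1,\dots,\phi_M$ be tents of height one on equal subintervals of $[1/2,1]$, with peaks $t_k$. In stratum 2, put

$$\mathcal Y=az\phi_0+c_0M^{-s}\sum_k(Hc)_k\phi_k,$$

and observe this curve with probability $1/\{2w(\text{tail})\}\ge1/4$. Its mean is $a\bar z\phi_0$. Since $|(Hc)_k|\le3$, the required norm bounds hold for small $c_0$.

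*Verification of (9).* Around each cycle, the numbers $w(\text{tail})(z-\bar z)$ sum to zero, and their absolute values sum to at most 4. They are therefore the increments of a vertex function $\Psi$ with $|\Psi|\le4$. Put $\psi=\Psi/w$, and set unused coordinates to zero. On every edge,

$$z-\bar z=\langle\psi,c\rangle=M^{-1}\langle H\psi,Hc\rangle=c_0^{-1}M^{s-1}\sum_k(H\psi)_k\,\epsilon(t_k).$$

Moreover, $|H\psi|_1\le M|\psi|_2\le4M^{3/2}$. As $\epsilon(1/4)=a(z-\bar z)$, relation (9) holds with $h=c_0M^{-1/2-s}/4$.

*Indistinguishability.* The response probability cancels the sampling weight. The response rate in stratum 2 is therefore $1/3$, and the tail of an observed edge is uniform, under either hypothesis and for all permutations. Given the observed tails, the data depend only on the permutations of the layers containing those tails.

Suppose each of the $2n$ blocks has a layer containing no observed tail. Then the block permutations that enter the data are independent and uniform under both hypotheses, so the two conditional distributions coincide. A given block has all of its $r$ layers hit with probability at most

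$$n^r\{n(2r+2)\}^{-r}=(2r+2)^{-r}.$$

The two mixtures are therefore within $2n(2r+2)^{-r}\to0$ in total variation. Their means differ by

$$\frac a{3r+3}\ge c\,\frac{(n\log n)^{-\theta(1/2+s)}}{\log n}\ge c\,\frac{n^{-\theta(1/2+s)}}{\log^3n}.$$

Taking the largest of the three separations, or of the last two when $v_P=0$, completes the proof. ∎
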